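# A Short Proof of the Multiplier Rule for Differentiable, Vector-Valued n-Set Functions

Claude

*Autonomous unpublished manuscript*

Lin's multiplier rule for a weak local minimum of a differentiable, inequality-constrained n-set problem on a convex subfamily is proved from the convexity of one subset of Euclidean space. Neither a Farkas–Minkowski theorem for set functions nor the construction of a sequence of improving sets is needed.

## 1. INTRODUCTION

Let $(X,\Gamma,\mu)$ be a finite measure space, let $\mathscr S\subset\Gamma^n$, and let $F:\mathscr S\to\mathbb R^m$ and $G:\mathscr S\to\mathbb R^p$. This paper concerns the problem

$$\text{minimize } F(A)\quad\text{subject to}\quad A=(A_1,\dots,A_n)\in\mathscr S,\quad G(A)\leqq 0. \tag{P}$$

In [7], Morris founded the theory for real-valued functions of one set. Several objectives were treated by Chou, Hsia, and Lee [1] and by Tanaka and Maruyama [9], and several sets by Corley [3]. In [4], Dorosiewicz derived first-order conditions for set functions from a generalization of Lyapunov's convexity theorem. The main result of Lin [6, Theorem 3] gives Fritz John multipliers at a weak local minimum to (P), when $\mathscr S$ is a convex subfamily and $F,G$ are differentiable at the minimum.

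Lin's proof has two parts. The first is a Farkas–Minkowski theorem for convex vector-valued set functions. The second shows that the linearized inequalities have no solution. It substitutes Morris sequences into $F$ and $G$ and follows the remainders through an iterated limit, first along the sequence and then in the mixing parameter, until a better feasible point appears.

In this paper both parts are replaced by one observation. The quantity $\sum_i\mu(A_i\Delta\Omega_i)$, which measures the distance from $A$ to the minimum $\Omega$, is itself an affine function of the characteristic functions $\chi_{A_i}$. If it is adjoined to the linearized problem as an extra coordinate, the image still has convex closure, and this closure records which points come from sets near $\Omega$. What remains is the fact that a local minimum of an ordinary convex function is global, followed by a separation in $\mathbb R^{m+p}$. Morris sequences enter once, and $F$ and $G$ are never evaluated along them.

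Theorem 1 below is Lin's theorem in full. For completeness, Theorems 2 and 3 recover his Kuhn–Tucker condition, under his regularity assumption, and his sufficient conditions, under his convexity assumptions.

The individual tools are not new. Linearization and the final separation are as in [6], where the limiting distance along a Morris sequence also appears. That Morris sequences produce convex closures is familiar from [2, 7]. Adjoining a coordinate is a customary device in applications of Lyapunov's theorem. Passing to a maximum of components and adding a multiple of a distance are standard in nonsmooth optimization (for the latter see, e.g., [5]). The contribution here is their combination into a shorter proof.

## 2. PRELIMINARY

For vectors, $x<y$ and $x\leqq y$ mean that the respective inequality holds in every component. We write $\max y$ for the largest component of $y$, and $e=(1,\dots,1)$. The set $B^+(\mathbb R^p,\mathbb R^m)$ consists of the linear maps that send $\mathbb R^p_+$ into $\mathbb R^m_+$. For $h\in L_1(X,\Gamma,\mu)$ and bounded measurable $\psi$, put $\langle h,\psi\rangle=\int h\psi\,d\mu$. On $\Gamma^n$ we use the pseudometric

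$$d(A,B)=\Big\{\sum_{i=1}^n\mu(A_i\Delta B_i)^2\Big\}^{1/2},$$

and tuples at distance zero are identified.

**Definition 2.1.** $F$ is *differentiable* at $\Omega\in\mathscr S$ if there are $f^{ij}\in L_1(X,\Gamma,\mu)$ such that

$$F(A)=F(\Omega)+DF(A)+o(d(A,\Omega)),\qquad A\in\mathscr S,$$

where $DF(A)\in\mathbb R^m$ has the components

$$DF(A)_j=\sum_{i=1}^n\langle f^{ij},\chi_{A_i}-\chi_{\Omega_i}\rangle .$$

The vector $DG(A)\in\mathbb R^p$ is formed in the same way from functions $g^{ij}$. In [6] the $f^{ij}$ and $g^{ij}$ are the partial derivatives at $\Omega$. Only the expansion is used here.

**Definition 2.2.** Let $A,B\in\Gamma^n$ and $t\in[0,1]$. A *Morris sequence* for $(A,B,t)$ is a sequence $V^k\in\Gamma^n$ such that, for each $i$,

$$\langle h,\chi_{V_i^k}\rangle\to(1-t)\langle h,\chi_{A_i}\rangle+t\langle h,\chi_{B_i}\rangle\qquad\text{for all }h\in L_1(X,\Gamma,\mu), \tag{1}$$

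and $V_i^k=P_i^k\cup Q_i^k\cup(A_i\cap B_i)$, where $\chi_{P_i^k}\to t\chi_{B_i\setminus A_i}$ and $\chi_{Q_i^k}\to(1-t)\chi_{A_i\setminus B_i}$ in the weak\* sense. The subfamily $\mathscr S$ is *convex* if it contains a Morris sequence for $(A,B,t)$ whenever $A,B\in\mathscr S$ and $t\in[0,1]$.

Our theorems use only property (1). In [6], $\mu$ is also assumed atomless with $L_1$ separable. This ensures that Morris sequences exist [7], and it is not otherwise needed.

**Definition 2.3.** A point $A\in\mathscr S$ is *feasible* if $G(A)\leqq0$. A feasible $\Omega$ is a *weak minimum* to (P) if no feasible $A$ has $F(A)<F(\Omega)$. It is a *weak local minimum* if no feasible $A$ in some $d$-neighborhood of $\Omega$ has this property.

The proof of Theorem 1 quotes only the finite-dimensional separation theorem [8, Theorem 11.3]: *if $K$ and $N$ are disjoint nonempty convex subsets of $\mathbb R^q$, there is $c\ne0$ with $c\cdot z\le c\cdot y$ for all $z\in N$ and $y\in K$.*

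## 3. MAIN RESULTS

**THEOREM 1** (Lin [6, Theorem 3]). *Let $\mathscr S$ be a convex subfamily of $\Gamma^n$, let $\Omega$ be a weak local minimum to* (P)*, and let $F$ and $G$ be differentiable at $\Omega$. Then there is a nonzero $(\lambda,u)\in\mathbb R^m_+\times\mathbb R^p_+$ such that*

$$u\cdot G(\Omega)=0\qquad\text{and}\qquad\lambda\cdot DF(A)+u\cdot DG(A)\ge0\quad\text{for all }A\in\mathscr S. \tag{2}$$

*Proof.* Put $L(A)=(DF(A),\,G(\Omega)+DG(A))\in\mathbb R^{m+p}$ and

$$\rho(A)=\sum_{i=1}^n\mu(A_i\Delta\Omega_i)=\sum_{i=1}^n\langle1-2\chi_{\Omega_i},\,\chi_{A_i}-\chi_{\Omega_i}\rangle. \tag{3}$$

Let $C\subset\mathbb R^{m+p}\times\mathbb R$ be the closure of the image $\{(L(A),\rho(A)):A\in\mathscr S\}$. Every coordinate of $(L,\rho)$ is a constant plus a sum $\sum_i\langle h_i,\chi_{A_i}\rangle$ with $h_i\in L_1$. By (1), $C$ therefore contains the segment between any two points of the image. Being the closure of that image, $C$ is convex.

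Fix $\varepsilon>0$. Since $d(A,\Omega)\le\rho(A)$, there is $\delta>0$ such that every $A\in\mathscr S$ with $\rho(A)<\delta$ satisfies

$$0\le\max\big(F(A)-F(\Omega),\,G(A)\big)\le\max L(A)+\varepsilon\rho(A).$$

The first inequality holds by weak local minimality, and the second by differentiability. So the continuous convex function $\varphi(y,r)=\max y+\varepsilon r$ is nonnegative at all points of $C$ with $r<\delta$. It vanishes at $(L(\Omega),0)\in C$, because $L(\Omega)=(0,G(\Omega))$ and $G(\Omega)\leqq0$. A local minimum of a convex function on a convex set is global, so $\varphi\ge0$ on all of $C$. Letting $\varepsilon\to0$ gives

$$\max y\ge0\qquad\text{for all }(y,r)\in C.$$

Thus the convex set $K=\{y:(y,r)\in C\text{ for some }r\}$ misses the orthant $\{z:z<0\}$. Choose $c=(\lambda,u)\neq0$ with $c\cdot z\le c\cdot y$ for all $z<0$ and $y\in K$. Letting one component of $z$ tend to $-\infty$ shows that $c\geqq0$. Letting $z\to0$ shows that $c\cdot L(A)\ge0$ for all $A\in\mathscr S$. At $A=\Omega$ this reads $u\cdot G(\Omega)\ge0$. Since $u\geqq0$ and $G(\Omega)\leqq0$, we have $u\cdot G(\Omega)=0$, and (2) follows. Q.E.D.

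*Remark.* The convexity of $\mathscr S$ served only to make the closed set $C$ convex. It is therefore enough to have (1) for $t=\frac12$.

Under a regularity assumption, the multipliers can be assembled into an operator.

**THEOREM 2** (Lin [6, Theorem 4]). *In addition to the hypotheses of Theorem 1, suppose that $G(\Omega)+DG(\hat A)<0$ for some $\hat A\in\mathscr S$. Then there is $w\in B^+(\mathbb R^p,\mathbb R^m)$ such that*

$$w(G(\Omega))=0\qquad\text{and no }A\in\mathscr S\text{ satisfies}\qquad DF(A)+w(DG(A))<0. \tag{4}$$

*Proof.* Take $(\lambda,u)$ from Theorem 1. If $\lambda=0$, then $u\ne0$ and $u\cdot(G(\Omega)+DG(\hat A))<0$, contrary to (2). We may therefore scale so that $\lambda\cdot e=1$. Put $w(z)=(u\cdot z)e$. Then $w(G(\Omega))=0$, and for all $A\in\mathscr S$,

$$\lambda\cdot\big[DF(A)+w(DG(A))\big]=\lambda\cdot DF(A)+u\cdot DG(A)\ge0.$$

So the vector in brackets is never $<0$. Q.E.D.

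The converse uses the two notions of convexity in [6].

**Definition 3.1.** A function $F$ that is differentiable at $\Omega$ is *locally convex* there if $F(A)-F(\Omega)\geqq DF(A)$ for all $A\in\mathscr S$ near $\Omega$. A function $F$ is *convex* on a convex subfamily $\mathscr S$ if, for all $A,B\in\mathscr S$ and $t\in[0,1]$, some Morris sequence $V^k\in\mathscr S$ for $(A,B,t)$ satisfies, componentwise,

$$\limsup_{k\to\infty}F(V^k)\leqq(1-t)F(A)+tF(B).$$

**THEOREM 3** (Lin [6, Theorems 5 and 8]). *Let $\Omega$ be feasible, let $F$ and $G$ be differentiable at $\Omega$, and let $w\in B^+(\mathbb R^p,\mathbb R^m)$ satisfy* (4).

(a) *If $F$ and $G$ are locally convex at $\Omega$, then $\Omega$ is a weak local minimum to* (P). *Here $\mathscr S$ need not be convex.*

(b) *If $\mathscr S$, $F$, and $G$ are convex, then $\Omega$ is a weak minimum to* (P).

*Proof.* Suppose that a feasible $A$ satisfies

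$$DF(A)\leqq F(A)-F(\Omega),\qquad DG(A)\leqq G(A)-G(\Omega). \tag{5}$$

If $F(A)<F(\Omega)$, then

$$DF(A)+w(DG(A))\leqq F(A)-F(\Omega)+w(G(A))<0,$$

contrary to (4). This proves (a).

For (b), it suffices to verify (5) for every $A\in\mathscr S$. Given $\varepsilon>0$, choose $\delta>0$ so that $F(V)-F(\Omega)\geqq DF(V)-\varepsilon\rho(V)e$ whenever $V\in\mathscr S$ and $\rho(V)<\delta$. Choose $t\in(0,1]$ with $t\rho(A)<\delta$, and let $V^k$ be the Morris sequence for $(\Omega,A,t)$ supplied by the convexity of $F$. By (1) and (3), $DF(V^k)\to tDF(A)$ and $\rho(V^k)\to t\rho(A)$. Hence

$$t\big(F(A)-F(\Omega)\big)\geqq\limsup_{k\to\infty}F(V^k)-F(\Omega)\geqq tDF(A)-\varepsilon t\rho(A)e.$$

Divide by $t$ and let $\varepsilon\to0$. The same argument applies to $G$. Q.E.D.

*Remark.* The Farkas–Minkowski theorem avoided above [6, Theorem 2] states that if $F$ and $G$ are convex and the system $F<0$, $G<0$ has no solution in $\mathscr S$, then $\lambda\cdot F+u\cdot G\ge0$ on $\mathscr S$ for some nonzero $(\lambda,u)\geqq0$. Its proof uses one Morris sequence for both functions, which Definition 3.1 does not provide. Without that extra assumption the statement fails.

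To see this, take Lebesgue measure on $[0,1]$, with $n=m=p=1$ and $\mathscr S=\Gamma$. Let $(F(A),G(A))$ be $(-2,1)$ if $\mu(A)$ is rational and $(1,-2)$ otherwise. If $\mu(A\Delta B)=0$, the constant sequence $A\cap B$ gives the convexity inequality for both functions. If not, a Morris sequence can be altered inside $A\Delta B$, on sets of measure tending to zero, so that its terms all have rational measure, or all have irrational measure. Thus $F$ and $G$ are each convex, and they are never both negative. Yet $\lambda F+uG\ge0$ requires $u\ge2\lambda$ and $\lambda\ge2u$, which forces $\lambda=u=0$.

This does not affect Lin's optimality conditions. He applies the theorem only to affine maps, for which every Morris sequence serves.
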